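\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Value existence for zero-sum long-run average stochastic differential games beyond dissipativity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study two-player zero-sum stochastic differential games on an infinite horizon, with Lipschitz coefficients and a controlled, possibly degenerate diffusion. Besides the Isaacs condition we assume one inequality, which limits the separation of nearby trajectories in directions not reached by the noise. It holds for dissipative dynamics, for dynamics that are nonexpansive under common controls, and for all uniformly elliptic dynamics, and it requires no recurrence. We prove that the game has a value, possibly depending on the initial state, when the payoff is the expectation of the upper or lower long-run average of a bounded running cost. For linear dynamics with additive noise the inequality is, up to a change of coordinates, also necessary, if all control sets and time-dependent costs are admitted. For nonexpansive dynamics with uncontrolled diffusion we also obtain a value for the upper limit of the expected averages. The finite horizon values need not converge under these assumptions, and Borel determinacy takes the place of the ergodic Hamilton-Jacobi-Bellman-Isaacs equation. A pollution model with no positive lower bound on the decay rate illustrates the results.

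\section{Introduction}

The first question about a zero-sum stochastic differential game (SDG) is whether it has a value. On a finite horizon, Fleming and Souganidis \cite{FS} showed that the Isaacs condition is enough. For long-run average payoffs, the usual method is to prove much more, namely that the normalized finite horizon or discounted values converge to a constant. This paper separates the two questions and asks what the existence of a value really requires.

The state follows the stochastic differential equation (SDE)
\begin{equation}\label{sde}
dX_t=b(X_t,u_t,v_t)dt+\sigma(X_t,u_t,v_t)dB_t,\qquad X_0=x\in\R^n .
\end{equation}
Player 1 chooses $u$ and minimizes, and Player 2 chooses $v$ and maximizes. With
$$A_T=\frac1T\int_0^Tf(X_t,u_t,v_t)dt,\qquad J(T,x,u,v)=E[A_T],$$
we consider the \emph{pathwise criteria} $E[\limsup_T A_T]$ and $E[\liminf_T A_T]$, and the \emph{expected criteria} $\limsup_TJ$ and $\liminf_TJ$.

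For non-degenerate diffusions, a value was obtained by Borkar, Ghosh \cite{BG} under a stability condition and by Alvarez, Bardi \cite{AB} for periodic coefficients. Ma, Zhao \cite{MZ} recently treated the weakly dissipative non-degenerate case with one player. Deterministic games were studied by Ghosh, Rao \cite{GR} under dissipativity and by Hochart \cite{H} through dominions. Our starting point is the work of Li, Li, Li, Zhao \cite{LLLZ}, who allow a degenerate diffusion. They assume
\begin{equation}\label{diss}
2\langle x-y,b(x,u,v)-b(y,u,v)\rangle\le-K|x-y|^2\quad\text{with } K>C_\sigma^2,
\end{equation}
where $C_\sigma$ is the Lipschitz constant of $\sigma$. By means of an ergodic Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation they show that, under the Isaacs condition,
\begin{equation}\label{rho}
\begin{aligned}
\rho^+(x)&=\sup_{\beta}\inf_{u}\limsup_{T\to\infty}J(T,x,u,\beta(u)),\\
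\rho^-(x)&=\inf_{\alpha}\sup_{v}\liminf_{T\to\infty}J(T,x,\alpha(v),v)
\end{aligned}
\end{equation}
are equal to the same constant.

Outside the ergodic setting, nonexpansivity conditions give a limit value for one player; see Quincampoix, Renault \cite{QR} and Buckdahn, Goreac, Quincampoix \cite{BGQ}. For two players, Buckdahn, Li, Zhao \cite{BLZ} obtain a vanishing discount limit when the Hamiltonian is, in addition, radially monotone. The examples of Vigeral \cite{V} and Ziliotto \cite{Z} show that the normalized values of two-player games can oscillate. We are not aware of an earlier value existence theorem for long-run average SDGs that covers such behaviour.

We replace \eqref{diss} by the weaker inequality (H3) of Section 2. Assuming Lipschitz coefficients and the Isaacs condition, our contributions are as follows.

\smallskip
\noindent 1) \emph{Existence of the value.} Under (H3) and for bounded $f$, each pathwise criterion has a value, and both players have $\varepsilon$-optimal strategies with delay. The diffusion may be degenerate and controlled by both players. The result holds for all the Borel payoffs of Definition \ref{regular} (Theorem \ref{main}, Corollary \ref{cor}).

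\noindent 2) \emph{The expected criteria.} If $f$ is bounded, $\sigma$ is uncontrolled and (H3) holds with $M=0$, each expected criterion has a value (Theorem \ref{expected}). This includes the borderline case $K=C_\sigma^2$.

\noindent 3) \emph{Necessity for linear dynamics.} Fix a linear system with additive noise. All Isaacs games over it with additive controls and bounded Lipschitz costs $f(t,x)$ have a value for $E[\limsup_TA_T]$ if and only if (H3) holds in suitable coordinates. This is equivalent to a Kalman-type condition (Theorem \ref{linear}).

\smallskip
There are thus three regimes in \eqref{diss}. For $K>C_\sigma^2$ one has $\rho^+=\rho^-$ by \cite{LLLZ}. For $K=C_\sigma^2$ the upper and the lower pathwise average each have a value, but the two values can differ, even on a compact invariant set (Proposition \ref{osc}). For $K<C_\sigma^2$ there may be no value for any of the four criteria (Remark \ref{unstable}). In particular, under (H3) one cannot expect the value to be constant or to be a limit of finite horizon values.

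The proof therefore cannot rest on an ergodic equation. We use the argument by which Martin \cite{M98} derived the determinacy of Blackwell games from Borel determinacy; see also Maitra, Sudderth \cite{MS}. The difficulty is that this argument produces continuation payoffs with no regularity, whereas a degenerate game with a discontinuous terminal payoff need not have a value. We apply it instead to an auxiliary state which is rounded to a finite grid at integer times. This state serves as a guide in the sense of Krasovskii, Subbotin \cite{KS}. A Girsanov drift, as in the generalized couplings of Hairer, Mattingly, Scheutzow \cite{HMS}, keeps it near the true state for all time at a small total entropy cost.

Section 2 gives the setting and a finite horizon lemma. Section 3 constructs sub- and supersolutions on a tree. Section 4 proves the existence of the value, and Section 5 shows that the assumptions are sharp. Section 6 treats a pollution model.

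\section{Formulation of the SDG setting}

Let $B$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\mathcal F,P)$, with augmented filtration $(\mathcal F_t)$. Let $U,V$ be compact metric spaces. We write $\mathcal U,\mathcal V$ for the sets of progressively measurable processes with values in $U,V$, identified when they agree $dtdP$-a.e. The norm $\|\cdot\|$ is the Frobenius norm. Put
$$H^+(x,q,A,c)=\min_{u\in U}\max_{v\in V}\Big\{\tfrac12{\rm tr}\big(\sigma\sigma^*(x,u,v)A\big)+\langle b(x,u,v),q\rangle+cf(x,u,v)\Big\},$$
and define $H^-$ in the same way with $\max_v\min_u$. We assume the following.
\begin{description}
\item[(H1)] $b,\sigma,f$ are continuous on $\R^n\times U\times V$.
\item[(H2)] $b,\sigma,f$ are Lipschitz in $x$, uniformly in $(u,v)$, with constants $C_b,C_\sigma,C_f$.
\item[(H3)] There are $p,\delta_0\in(0,1]$ and $M\ge0$ such that, for all $(u,v)$ and $0<|x-y|\le\delta_0$,
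$$2\langle x-y,\Delta b\rangle+\|\Delta\sigma\|^2-(2-p)\frac{|\Delta\sigma^*(x-y)|^2}{|x-y|^2}\le M|\sigma^*(y,u,v)(x-y)|^2,$$
where $\Delta b=b(x,u,v)-b(y,u,v)$ and $\Delta\sigma=\sigma(x,u,v)-\sigma(y,u,v)$.
\item[(H4)] (Isaacs condition) $H^+(x,q,A,1)=H^-(x,q,A,1)$ for all $x,q\in\R^n$ and all symmetric matrices $A$.
\end{description}
By homogeneity and continuity, (H4) gives $H^+=H^-$ whenever $c\ge0$.

\begin{remark}\rm
Given (H2), condition (H3) holds in each of the following cases.

(i) $2\langle x-y,\Delta b\rangle+\|\Delta\sigma\|^2\le0$, with $M=0$. This covers \eqref{diss} with $K\ge C_\sigma^2$. It is nonexpansivity under common controls; the conditions in \cite{QR,BGQ,BLZ} allow the two trajectories to use different controls.

(ii) $\sigma\sigma^*\ge\lambda I$ for some $\lambda>0$. No stability or periodicity is needed.

(iii) $n=1$ and $b$ is nonincreasing in $x$, with $p=1$, $M=0$ and any Lipschitz $\sigma$.
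\end{remark}

We use the same strategies as \cite{FS,LLLZ}.

\begin{definition}\label{strategy}
A strategy for Player 1 is a map $\alpha:\mathcal V\to\mathcal U$ such that, for every $t$, $v=v'$ on $[0,t]$ implies $\alpha(v)=\alpha(v')$ on $[0,t]$. It has a delay if there are deterministic times $0=t_0<t_1<\cdots\to\infty$ such that $v=v'$ on $[0,t_j]$ implies $\alpha(v)=\alpha(v')$ on $[0,t_{j+1}]$. The set of strategies for Player 1 is denoted by $\mathcal A$. The set $\mathcal B$ for Player 2 is defined symmetrically.
\end{definition}

The upper and lower values of a payoff $\mathcal J:\mathcal U\times\mathcal V\to\R$ are
$$\sup_{\beta\in\mathcal B}\inf_{u\in\mathcal U}\mathcal J(u,\beta(u))\quad\text{and}\quad\inf_{\alpha\in\mathcal A}\sup_{v\in\mathcal V}\mathcal J(\alpha(v),v).$$
The game \emph{has a value} if they agree.

\begin{lemma}\label{sandwich}
Let $\alpha_0,\beta_0$ be strategies with delay. If $\mathcal J(\alpha_0(v),v)\le r+\varepsilon$ for all $v$ and $\mathcal J(u,\beta_0(u))\ge r-\varepsilon$ for all $u$, then the upper and lower values lie in $[r-\varepsilon,r+\varepsilon]$.
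\end{lemma}

\begin{proof}
Clearly the lower value is at most $r+\varepsilon$ and the upper value is at least $r-\varepsilon$. For any $\beta\in\mathcal B$, the equations $u=\alpha_0(v)$, $v=\beta(u)$ can be solved successively on the intervals $[t_j,t_{j+1}]$. Hence the upper value is at most $r+\varepsilon$. The remaining bound is symmetric.
\end{proof}

For $k\ge1$ put $Z_k=\int_{k-1}^kf(X_t,u_t,v_t)dt$.

\begin{definition}\label{regular}
A regular payoff is a bounded Borel function $\Phi$ of a sequence $\xi=(\xi_k)_{k\ge1}$, $\xi_k=(y_k,z_k)\in\R^n\times\R$, with the following properties.

{\rm(i)} $\Phi$ is nondecreasing in $(z_k)_{k\geq1}$ for the coordinatewise order.

{\rm(ii)} $|\Phi(\xi)-\Phi(\xi')|\le\varpi(\sup_k|\xi_k-\xi_k'|)$ for a nondecreasing function $\varpi$ with $\varpi(0+)=0$.

\noindent We set $\mathcal J_\Phi(x,u,v)=E[\Phi((X_k,Z_k)_{k\ge1})]$.
\end{definition}

Here ``Borel'' refers to the product topology, in which $\Phi$ may be nowhere continuous. An example is $G(\limsup_k(z_1+\dots+z_k)/k)$ with $G$ bounded, continuous and nondecreasing, and likewise with $\liminf$. For bounded $f$, taking $G$ to be the identity on $[-\|f\|_\infty,\|f\|_\infty]$ gives the two pathwise criteria.

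We next record what is needed from the finite horizon theory. A \emph{system} is any filtered probability space carrying a $d$-dimensional Brownian motion, and its controls are progressively measurable for its filtration. In a system, let $\Xi^y_t=(X_t,\int_0^tf\,ds)$ with $X_0=y$. A \emph{simple feedback} for Player 1 consists of an integer $m$ and Borel maps $a_j:\R^{n+1}\to U$, and prescribes $u_t=a_j(\Xi^y_{j/m})$ on $[j/m,(j+1)/m)$. Simple feedbacks $a'$ for Player 2 are defined in the same way.

\begin{lemma}\label{finite}
Assume {\rm(H1), (H2), (H4)}. If $g:\R^{n+1}\to\R$ is bounded, Lipschitz and nondecreasing in its last variable, then
$$S_y(g):=\inf_a\ \sup_{{\rm system},\,v}E[g(\Xi^y_1)]=\sup_{a'}\ \inf_{{\rm system},\,u}E[g(\Xi^y_1)].$$
\end{lemma}

\begin{proof}
Playing $a$ against $a'$ gives ``$\ge$''. For the converse, suppose first that $b,\sigma,f$ are bounded. With $\Xi$ started at $\xi\in\R^{n+1}$, define
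$$F_h^+g(\xi)=\min_{u\in U}\sup_{v\in\mathcal V}E[g(\Xi_h)],\qquad F_h^-g(\xi)=\max_{v\in V}\inf_{u\in\mathcal U}E[g(\Xi_h)].$$
These operators preserve the class of functions in the statement. The inner one-player values are the same in every system; see \cite[Section IV.7]{FSo}. Borel selectors of the outer extrema therefore give simple feedbacks guaranteeing $(F^\pm_{1/m})^mg(y,0)$.

By \cite[Section 2]{FS}, these iterations converge as $m\to\infty$ to the unique bounded uniformly continuous viscosity solutions $W^\pm(t,x,z)$ of
$$\partial_tW+H^\pm(x,D_xW,D_x^2W,\partial_zW)=0,\qquad W(1,\cdot)=g.$$
The limits are nondecreasing in $z$. Any test function touching $W^+$ from above or below thus has a nonnegative $z$-derivative at the contact point, and there $H^+=H^-$. So $W^+$ solves both equations, and $W^+=W^-$.

In general, compose $b,\sigma,f$ with the projection of $x$ onto a ball of radius $R$. This preserves (H1), (H2) and (H4). It changes $E[g(\Xi_1^y)]$ by at most $2\|g\|_\infty P(\sup_{t\le1}|X_t|\ge R)$, which tends to $0$ uniformly in the controls.
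\end{proof}

\section{The existence of sub- and supersolutions on a tree}

Let $G_1,G_2,\dots$ be finite nonempty sets. A \emph{node} is a finite sequence $s=(\xi_1,\dots,\xi_k)$ with $\xi_i\in G_i$, and $|s|=k$ is its length. For each node let $S_s:\R^{G_{|s|+1}}\to\R$ be nondecreasing, with $S_s(0)=0$ and $S_s(\theta+c)=S_s(\theta)+c$ for constants $c$. Let $\Phi:\prod_kG_k\to[0,1]$ be Borel. For a function $\varphi$ on the nodes, write $\varphi(s\,\cdot)$ for its values at the successors of $s$.

\begin{definition}
A supersolution is a $[0,1]$-valued function $\varphi$ on the nodes such that $S_s(\varphi(s\,\cdot))\le\varphi(s)$ for all $s$, and $\limsup_k\varphi(\xi_1,\dots,\xi_k)\ge\Phi(\xi)$ for all $\xi$.

A subsolution is a bounded function $\psi$ on the nodes such that $S_s(\psi(s\,\cdot))\ge\psi(s)$ for all $s$, and $\limsup_k\psi(\xi_1,\dots,\xi_k)\le\Phi(\xi)$ for all $\xi$.
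\end{definition}

We use Martin's theorem (\cite{M75}, \cite[Theorem 20.5]{Ke}). In a game of infinitely many alternating moves, chosen from arbitrary discrete sets, with perfect information and a Borel winning set, one of the players has a winning strategy. The next proof is the argument of \cite{M98}, written for general operators $S_s$.

\begin{proposition}\label{martin}
Let $r_*$ be the infimum of $\varphi(\emptyset)$ over all supersolutions. For every $\varepsilon>0$ there is a subsolution with $\psi(\emptyset)\ge r_*-\varepsilon$.
\end{proposition}

\begin{proof}
The constant $1$ is a supersolution and the constant $0$ is a subsolution. We may thus assume $0<r_*\le1$. Fix $r\in[0,r_*)$ and $\gamma>0$.

Consider a game with positions $(s,c)$, $c\in[0,1)$, started at $(\emptyset,r)$. At $(s,c)$, player I chooses $\theta:G_{|s|+1}\to[0,1]$ with $S_s(\theta)\le c$. Player II then chooses $\zeta\in G_{|s|+1}$ with $\theta(\zeta)<1$, and the new position is $(s\zeta,\theta(\zeta))$. Legal moves always exist, because $S_s(c)=c<1=S_s(1)$. A play determines a branch $\xi$ and numbers $c_k$, and I wins if $\limsup_kc_k\ge\Phi(\xi)$. This is a Borel condition.

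Suppose I has a winning strategy. Define $\varphi(\emptyset)=r$, and let $\varphi(s\,\cdot)$ be the move it prescribes at $s$, as long as $\varphi(s)<1$. Put $\varphi=1$ on all descendants of a node with value $1$. This is a supersolution, contrary to $r<r_*$. Hence II has a winning strategy.

We define a function $\psi_0$ and a set of \emph{live} nodes recursively. Each live node $s$ carries a finite play which follows II's strategy and ends at a position $(s,c_s)$. The root is live, with $\psi_0(\emptyset)=c_\emptyset=r$. For live $s$ put
$$\psi_0(s\zeta)=\sup\{\theta(\zeta):\ \theta\text{ is legal after this play and II answers }\zeta\}.$$
If this set is nonempty, declare $s\zeta$ live and extend the play by such a $\theta$ with
$$c_{s\zeta}=\theta(\zeta)\ge\psi_0(s\zeta)-\gamma2^{-|s|-1}.$$
Otherwise put $\psi_0=0$ at $s\zeta$ and at all its descendants.

For live $s$ we have $S_s(\psi_0(s\,\cdot))\ge c_s$. If not, $\theta=\min\{\psi_0(s\,\cdot)+\gamma',1\}$ would be legal for small $\gamma'>0$. The answer $\zeta$ of II has $\theta(\zeta)<1$, so $\theta(\zeta)=\psi_0(s\zeta)+\gamma'$, contradicting the definition of $\psi_0(s\zeta)$.

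Thus $S_s(\psi_0(s\,\cdot))\ge\psi_0(s)-\gamma2^{-|s|}$ at every node, and $\psi(s)=\psi_0(s)-2\gamma2^{-|s|}$ satisfies $S_s(\psi(s\,\cdot))\ge\psi(s)$. A branch of live nodes gives a play won by II, so along it $\limsup\psi=\limsup c_k<\Phi$. Along any other branch $\psi\to0\le\Phi$. Hence $\psi$ is a subsolution with $\psi(\emptyset)=r-2\gamma$.
\end{proof}

\section{The existence of the value}

In this section (H1)--(H4) are in force. Until Theorem \ref{expected} we assume, without loss of generality, that $M>0$. Fix $x\in\R^n$ and $0<\delta<\delta_0$. Put $\eta_k=(2^{-k}\delta^2)^{1/p}$ for $k\ge1$, so that
$$\sum_k\eta_k\le\sum_k\eta_k^p=\delta^2 .$$

\noindent\textbf{The grids.} Let $G_0=\{(x,0)\}$. Given the finite set $G_{k-1}$, standard moment estimates provide a closed cube $K_k\subset\R^{n+1}$, with sides parallel to the axes, such that
\begin{equation}\label{cube}
P(\Xi_1^y\notin K_k)\le\eta_k\quad\text{for all }(y,z)\in G_{k-1},
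\end{equation}
in every system and for all controls. Divide $K_k$ into equal cubes of diameter at most $\eta_k$, and let $G_k$ be the set of their vertices.

For $\theta:G_k\to\R$ put
$$\theta^\uparrow(y,z)=\max\{\theta(y,z'):(y,z')\in G_k,\ z'\le z\}.$$
Let $I_k\theta$ be the multilinear interpolation of $\theta^\uparrow$, composed with the projection onto $K_k$. It is bounded, Lipschitz and nondecreasing in $z$. The number $I_k\theta(\zeta)$ is a convex combination of the values of $\theta^\uparrow$ at the vertices of one small cube. Hence there are Borel maps $\pi^\pm_\theta:\R^{n+1}\to G_k$ with
\begin{equation}\label{round}
\theta(\pi_\theta^-(\zeta))\le I_k\theta(\zeta)\le\theta(\pi^+_\theta(\zeta)),
\end{equation}
and with the following properties for $\zeta\in K_k$. The point $\pi^-_\theta(\zeta)$ is within $\eta_k$ of $\zeta$. The point $\pi_\theta^+(\zeta)$ is obtained from a vertex within $\eta_k$ of $\zeta$ by lowering, or keeping, its last coordinate.

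For a node $s$, let $y(s)$ be the $\R^n$-component of its last entry, with $y(\emptyset)=x$. The operators
\begin{equation}\label{op}
S_s(\theta)=S_{y(s)}(I_{|s|+1}\theta)
\end{equation}
satisfy the assumptions of Section 3.

\medskip
\noindent\textbf{The guide.} Let $|x'-x|^p\le\delta^2$, and let $X$ solve \eqref{sde} from $x'$ with controls $(u,v)$. A \emph{guide} is a process $Y$ with $Y_0=x$ which on each interval $[k-1,k)$ solves
\begin{equation}\label{guide}
dY_t=b(Y_t,u_t,v_t)dt+\sigma(Y_t,u_t,v_t)(dB_t+\kappa_tdt).
\end{equation}
Here $\kappa_t=M\sigma^*(Y_t,u_t,v_t)(X_t-Y_t)1_{\{t<\tau\}}$, and
$$\tau=\inf\{t:R_t\ge\delta\},\qquad R_t=|X_t-Y_t|^p+\frac p{2M}\int_0^t|\kappa_s|^2ds.$$
At time $k$ put
$$\zeta_k=\Big(Y_{k-},\int_{k-1}^kf(Y_t,u_t,v_t)dt\Big).$$
An $\mathcal F_k$-measurable point $\xi_k=(y_k,z_k)\in G_k$ is then chosen, with $|y_k-Y_{k-}|\le\eta_k$ whenever $\zeta_k\in K_k$, and the guide restarts from $Y_k=y_k$.

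Equation \eqref{guide} has a unique strong solution. Indeed, before $\tau$ its coefficients are locally Lipschitz and $|X-Y|\le\delta$, and after $\tau$ it is \eqref{sde}.

\begin{lemma}\label{shadow}
Put $\epsilon_\delta=(M\delta/2p)^{1/2}$. For any guide there is a probability $Q$, equivalent to $P$, under which $\widetilde B=B+\int_0^\cdot\kappa_tdt$ is an $(\mathcal F_t)$-Brownian motion on $[0,\infty)$, and $\sup_A|P(A)-Q(A)|\le\epsilon_\delta$. Moreover, the event
$$\Omega_0=\{\tau=\infty,\ \zeta_k\in K_k\text{ for all }k\}$$
satisfies $P(\Omega_0^c)\le3\delta+\epsilon_\delta$.
\end{lemma}

\begin{proof}
By the definition of $\tau$, $\int_0^\infty|\kappa|^2dt\le2M\delta/p$. Girsanov's theorem therefore applies with
$$\frac{dQ}{dP}=\exp\Big(-\int_0^\infty\kappa\cdot dB-\frac12\int_0^\infty|\kappa|^2dt\Big).$$
The relative entropy of $P$ with respect to $Q$ is at most $M\delta/p$, and Pinsker's inequality gives the bound $\epsilon_\delta$.

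Let $\nu$ be the first $k$ with $\zeta_k\notin K_k$. Under $Q$, the guide solves \eqref{sde} with noise $\widetilde B$ between integer times. So \eqref{cube} gives $Q(\nu<\infty)\le\delta^2$, and $P(\nu<\infty)\le\delta+\epsilon_\delta$.

Now work under $P$ and put $D=X-Y$. Between integer times, before $\tau$ and while $D\ne0$, It\^o's formula and (H3) bound the drift of $|D|^p$ by
$$\frac p2|D|^{p-2}(M-2M)|\sigma^*(Y,u,v)D|^2=-\frac p{2M}|D|^{p-2}|\kappa|^2\le-\frac p{2M}|\kappa|^2 .$$
If $D$ reaches $0$, it stays there until the next integer time, by pathwise uniqueness. By localization and Fatou's lemma, $R_{t\wedge\tau}$ is thus a supermartingale between integer times. At a time $k<\nu$ it increases by at most $\eta_k^p$, since $p\le1$.

Let $R'_t=R_{t\wedge\tau}$ for $t<\nu$, and freeze $R'$ at its left limit from time $\nu$ on. Then $R_t'+\sum_{k>t}\eta_k^p$ is a nonnegative right-continuous supermartingale with initial value at most $2\delta^2$. The maximal inequality gives $P(\tau<\nu)\le2\delta$. Finally, $\Omega_0^c\subset\{\tau<\nu\}\cup\{\nu<\infty\}$.
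\end{proof}

\begin{theorem}\label{main}
Assume {\rm(H1)--(H4)} and let $\Phi$ be a regular payoff. For every $x\in\R^n$, the game with payoff $\mathcal J_\Phi(x,\cdot,\cdot)$ has a value $\Lambda_\Phi(x)$. Both players have $\varepsilon$-optimal strategies with delay for every $\varepsilon>0$, and $\Lambda_\Phi$ is uniformly continuous.
\end{theorem}

\begin{proof}
We may assume $0\le\Phi\le1$. Let $r_\delta$ be the number $r_*$ of Proposition \ref{martin} for the operators \eqref{op} and the restriction of $\Phi$ to $\prod_kG_k$. Choose a supersolution $\varphi$ and a subsolution $\psi$ with
$$\varphi(\emptyset)\le r_\delta+\delta,\qquad\psi(\emptyset)\ge r_\delta-\delta .$$
Let the true state start at $x'$, where $|x'-x|^p\le\delta^2$.

\smallskip
\noindent\textbf{Step 1.} \emph{A strategy for Player 1.} For each node $s$ of length $k-1$, choose a simple feedback $a^s$ which is $\eta_k$-optimal in Lemma \ref{finite} for $y=y(s)$ and $g=I_k\varphi(s\,\cdot)$.

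Given $v\in\mathcal V$, we construct $u=\alpha(v)$, a guide, and nodes $s_k=(\xi_1,\dots,\xi_k)$ together. On $[k-1,k)$, Player 1 applies $a^{s_{k-1}}$, shifted in time, to the pair $(Y_t,\int_{k-1}^tf(Y,u,v)ds)$. At time $k$ he chooses
$$\xi_k=\pi^-_{\varphi(s_{k-1}\,\cdot)}(\zeta_k).$$
There are finitely many nodes of each length. So all switching times belong to one deterministic, locally finite set $\{t_j\}$. The control on $[t_j,t_{j+1})$ is determined by $B$ and $v$ on $[0,t_j]$. Hence $\alpha$ is a strategy with delay.

\smallskip
\noindent\textbf{Step 2.} \emph{The payoff of the guide.} Let $Q$ be given by Lemma \ref{shadow}. Take $A\in\mathcal F_{k-1}$ with $Q(A)>0$, on which $s_{k-1}$ equals a fixed node $s$. The measure $Q(\cdot\,|A)$, the filtration $(\mathcal F_{k-1+t})$ and the increments of $\widetilde B$ after $k-1$ form a system. In it $\zeta_k$ is the variable $\Xi_1^{y(s)}$ generated by $a^s$ and the shifted control $v$. By \eqref{round},
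$$E_Q[\varphi(s_k)|A]\le E_Q[I_k\varphi(s\,\cdot)(\zeta_k)|A]\le S_s(\varphi(s\,\cdot))+\eta_k\le\varphi(s)+\eta_k .$$
Thus $\varphi(s_k)+\sum_{j>k}\eta_j$ is a bounded $Q$-supermartingale. Its limit is at least $\Phi(\xi)$, and therefore
\begin{equation}\label{virtual}
E_Q[\Phi(\xi)]\le r_\delta+2\delta .
\end{equation}

\noindent\textbf{Step 3.} \emph{The true payoff.} On $\Omega_0$ we have $|X_t-Y_t|\le\delta$ for all $t$. Hence on this event
$$|(X_k,Z_k)-\xi_k|\le\delta+C_f\delta+\eta_k\le(2+C_f)\delta\quad\text{for all }k.$$
Lemma \ref{shadow} and \eqref{virtual} give, for every $v$,
$$\mathcal J_\Phi(x',\alpha(v),v)\le r_\delta+e(\delta),\qquad e(\delta):=5\delta+2\epsilon_\delta+\varpi((2+C_f)\delta).$$

\noindent\textbf{Step 4.} \emph{Player 2.} Repeat the construction with $\psi$, the simple feedbacks of Player 2 from Lemma \ref{finite}, and the maps $\pi^+$. This gives a strategy $\beta$ with delay. Now $\psi(s_k)-\sum_{j>k}\eta_j$ is a bounded $Q$-submartingale, and $E_Q[\Phi(\xi)]\ge r_\delta-2\delta$.

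On $\Omega_0$, each $\xi_k$ is obtained by lowering or keeping the last coordinate of a point $\xi_k'$ with $|(X_k,Z_k)-\xi_k'|\le(2+C_f)\delta$. Since $\Phi(\xi)\le\Phi(\xi')$, we get
$$\mathcal J_\Phi(x',u,\beta(u))\ge r_\delta-e(\delta)\quad\text{for every }u.$$

By Lemma \ref{sandwich}, the upper and lower values at $x'$ are within $e(\delta)$ of $r_\delta$. Taking $x'=x$ and letting $\delta\to0$ shows that the value exists and that
$$\Lambda_\Phi(x)=\lim_{\delta\to0}r_\delta .$$
The strategies $\alpha,\beta$ are $2e(\delta)$-optimal. Moreover, $|\Lambda_\Phi(x')-\Lambda_\Phi(x)|\le2e(\delta)$ whenever $|x'-x|^p\le\delta^2$, and $e(\delta)$ does not depend on $x$.
\end{proof}

\begin{corollary}\label{cor}
Assume {\rm(H1)--(H4)} and let $f$ be bounded. The games with payoffs $E[\limsup_TA_T]$ and $E[\liminf_TA_T]$ have values $\overline\Lambda(x)$ and $\underline\Lambda(x)$. Both functions are bounded uniformly continuous viscosity solutions of
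$$H^+(x,D\Lambda,D^2\Lambda,0)=0\quad\text{in }\R^n.$$
\end{corollary}

\begin{proof}
Only the equation remains to be proved. Let $\Lambda$ be either value, and fix $t>0$ and a constant $u\in U$. Choose a finite set $F$ such that, for every $v$, the point $X_t^{x,u,v}$ lies within $\delta^{2/p}$ of $F$ with probability at least $1-\delta$.

Player 1 plays $u$ until time $t$, and then uses the strategy of Step 1 with the guide started at a nearest point of $F$. Steps 2 and 3 apply conditionally on $\mathcal F_t$, and the payoff does not depend on the play in $[0,t]$. Letting $\delta\to0$ gives
$$\Lambda(x)\le\sup_{v\in\mathcal V}E[\Lambda(X_t^{x,u,v})].$$
Let $\chi$ be a smooth function with bounded derivatives such that $\chi\ge\Lambda$ and $\chi(x)=\Lambda(x)$. Apply It\^o's formula, divide by $t$ and let $t\to0$. Since $u$ is arbitrary, $H^+(x,D\chi(x),D^2\chi(x),0)\ge0$. The symmetric argument gives $H^-\le0$ for test functions from below, and $H^+=H^-$ at $c=0$.
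\end{proof}

We turn to the expected criteria, which are those used in \cite{GR,LLLZ}.

\begin{theorem}\label{expected}
Assume {\rm(H1)--(H4)} with $M=0$. Let $f$ be bounded and let $\sigma$ be independent of $(u,v)$. Then the functions in \eqref{rho} satisfy
$$\rho^+(x)=\inf_{\alpha\in\mathcal A}\sup_{v\in\mathcal V}\limsup_{T\to\infty}J(T,x,\alpha(v),v),$$
$$\rho^-(x)=\sup_{\beta\in\mathcal B}\inf_{u\in\mathcal U}\liminf_{T\to\infty}J(T,x,u,\beta(u)).$$
\end{theorem}

\begin{proof}
We treat $\limsup$; the proof for $\liminf$ is the same. Since $f$ is bounded, $T$ may be restricted to the integers.

Consider the metric $\mathsf d(x,y)=(|x-y|\wedge\delta_0)^p$. Apply the It\^o computation of Lemma \ref{shadow} with $\kappa=0$, stopped when the distance reaches $\delta_0$. For two solutions of \eqref{sde} with the same controls after time $k$, it gives
\begin{equation}\label{nonexp}
E[\mathsf d(X_t,X_t')]\le E[\mathsf d(X_k,X'_k)],\qquad t\ge k.
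\end{equation}
Fix $\varepsilon\in(0,1)$ and numbers $\eta_k>0$ with $\sum_k\eta_k^p\le\varepsilon$. Divide $[k-1,k]$ into equal intervals of length $h_k$, to be chosen below, and let $\{t_j\}$ be the resulting partition of $[0,\infty)$.

\smallskip
\noindent\textbf{Step 1.} Consider the following game of perfect information. At stage $j$, Player 1 announces a control process on $[t_j,t_{j+1})$, and then Player 2 does the same. The payoff $\limsup_kJ(k,x,u,v)$ is Borel, because each $J(k,x,u,v)$ depends on finitely many moves. By Martin's theorem, applied to the level sets of the payoff, this game has a value $r$.

An $\varepsilon$-optimal strategy of Player 1 in this game is a strategy with delay in the sense of Definition \ref{strategy}. An $\varepsilon$-optimal strategy $\widetilde\beta$ of Player 2 looks one step ahead. We remove this advantage by the extremal aiming method of \cite{KS}.

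\smallskip
\noindent\textbf{Step 2.} Given $u$, we construct $v=\beta(u)$ and an auxiliary play $(\tilde u,\tilde v)$ which follows $\widetilde\beta$. Put $Y=X^{x,\tilde u,\tilde v}$. On $[k-1,k]$, let $\widehat X$ solve \eqref{sde} with controls $(u,v)$ and $\widehat X_{k-1}=Y_{k-1}$. Put $D=\widehat X-Y$ and
$$c_t=\Big(\int_{k-1}^t\big[f(Y_s,\tilde u_s,\tilde v_s)-f(\widehat X_s,u_s,v_s)\big]ds\Big)^+,$$
$$\Gamma_t(u',v')=c_tf(Y_t,u',v')-\langle D_t,b(Y_t,u',v')\rangle,\qquad(u',v')\in U\times V.$$
Since $c_{t_j}\ge0$, (H4) and measurable selection give an $\mathcal F_{t_j}$-measurable saddle point $(u^*,v^*)$ of $\Gamma_{t_j}$. On $[t_j,t_{j+1})$ set $\tilde u=u^*$ and $v=v^*$, and let $\tilde v$ be the answer of $\widetilde\beta$. Then $\beta$ is a strategy with delay, and on this interval
$$\Gamma_{t_j}(\tilde u_t,\tilde v_t)\le\Gamma_{t_j}(u_t,v_t).$$

Let $m(t)=E[|D_t|^2+c_t^2]$. As $\sigma$ is uncontrolled, It\^o's formula and (H2) give, for a.e.\ $t$,
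$$m'(t)\le Cm(t)+2E[\Gamma_t(\tilde u_t,\tilde v_t)-\Gamma_t(u_t,v_t)].$$
Standard moment estimates give $E[\sup_{U\times V}|\Gamma_t-\Gamma_{t_j}|]\le C_kh_k^{1/2}$, where $C_k$ depends on neither the controls nor the partition. Since $m(k-1)=0$, Gronwall's lemma lets us choose $h_k$ so that $m\le\eta_k^2$ on $[k-1,k]$.

\smallskip
\noindent\textbf{Step 3.} Let $X=X^{x,u,v}$. By \eqref{nonexp} and the triangle inequality,
$$E[\mathsf d(X_k,Y_k)]\le E[\mathsf d(X_{k-1},Y_{k-1})]+\eta_k^p .$$
Using \eqref{nonexp} again, $E[\mathsf d(X_t,\widehat X_t)]\le\varepsilon$ for all $t$. The bounded Lipschitz function $f$ is also Lipschitz for $\mathsf d$, and $E[c_k]\le\eta_k\le\varepsilon$ at the end of $[k-1,k]$. Hence
$$J(k,x,u,\beta(u))\ge J(k,x,\tilde u,\tilde v)-C\varepsilon\quad\text{for all }k,$$
with $C$ independent of $k$, $u$ and $\varepsilon$. So $\beta$ guarantees $r-(C+1)\varepsilon$. Lemma \ref{sandwich} and $\varepsilon\to0$ finish the proof.
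\end{proof}

\begin{remark}\rm
Definition \ref{strategy} allows a strategy to depend on the opponent's past control as a random variable, and hence on its law. The proof of Theorem \ref{expected} uses this freedom. The strategies of Theorem \ref{main} do not: they are also non-anticipative at stopping times. So Theorem \ref{main} holds as well for the smaller class of strategies of Buckdahn, Li \cite{BL}.
\end{remark}

\section{The sharpness of the assumptions}

Fix matrices $A\in\R^{n\times n}$ and $\Sigma\in\R^{n\times d}$, and consider
\begin{equation}\label{lin}
dX_t=\big(AX_t+g(u_t,v_t)\big)dt+\Sigma\,dB_t .
\end{equation}
Define the $A$-invariant subspaces
$$\mathcal C=\sum_{k\ge0}{\rm Range}(A^k\Sigma),\qquad\mathcal S=\{z:\sup_{t\ge0}|e^{tA}z|<\infty\}.$$

\begin{theorem}\label{linear}
The following statements are equivalent.

{\rm(i)} $\mathcal C+\mathcal S=\R^n$.

{\rm(ii)} The system \eqref{lin} satisfies {\rm(H3)} after a linear change of coordinates.

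{\rm(iii)} For all compact $U,V$, all continuous $g$ with $\min_u\max_v\langle q,g\rangle=\max_v\min_u\langle q,g\rangle$ for every $q$, all bounded Lipschitz $f(t,x)$ and all initial states, the game with payoff $E[\limsup_T\frac1T\int_0^Tf(t,X_t)dt]$ has a value.
\end{theorem}

\begin{proof}
We have $\mathcal S=E_-\oplus E_b$, where $E_-$ is the stable subspace of $A$ and $E_b$ is spanned by the real and imaginary parts of the eigenvectors with eigenvalues on the imaginary axis.

\smallskip
\noindent(i)$\Rightarrow$(ii). Put $F=\mathcal C+E_-$. Since $A$ is semisimple on $E_b$, the subspace $F\cap E_b$ has an invariant complement $E'$ in $E_b$, and $\R^n=F\oplus E'$.

The range of $\Sigma$ lies in $F$, and $(A,\Sigma)$ is stabilizable on $F$. So the Riccati equation $A^*\Pi+\Pi A-\Pi\Sigma\Sigma^*\Pi+I=0$ has a positive definite solution on $F$. Equip $F$ with the inner product given by $\Pi$, equip $E'$ with one for which $A$ is skew, and declare the two subspaces orthogonal. In orthonormal coordinates we then have $2\langle z,Az\rangle\le|\Sigma^*z|^2$, which is (H3).

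\smallskip
\noindent(ii)$\Rightarrow$(iii). Add time as a state variable. This preserves (H3) and (H4), so Corollary \ref{cor} applies.

\smallskip
\noindent(iii)$\Rightarrow$(i). Suppose (i) fails. Then there is a nonzero complex row vector $\ell$ which vanishes on $\mathcal C+\mathcal S$ and satisfies $\ell A=\lambda\ell$. As $\ell$ vanishes on $E_-$, we have ${\rm Re}\,\lambda\ge0$. After rescaling $\ell$, choose $e\in\R^n$ with $\ell e=1$. Take $U=V=[-1,1]$, $g=(u+v)e$ and $X_0=0$. Then
$$y_t:=e^{-\lambda t}\ell X_t=\int_0^te^{-\lambda s}(u_s+v_s)ds .$$
The strategy $\alpha(v)=-v$ gives $y\equiv0$.

For $u\in\mathcal U$, put $\iota(u)=-1$ on the event that $u=-1$ a.e.\ on some interval $(0,h)$, and $\iota(u)=1$ otherwise. This variable is $\mathcal F_{0+}$-measurable and depends only on the germ of $u$ at $0$. So
$$\beta(u)_s=\iota(u)\,{\rm sgn}({\rm Re}\,e^{-\lambda s})$$
defines a strategy. Under $\beta$,
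$$\iota(u)\,{\rm Re}\,y_t=\int_0^t\big(|{\rm Re}\,e^{-\lambda s}|+\iota(u)u_s\,{\rm Re}\,e^{-\lambda s}\big)ds$$
is nondecreasing, and it is strictly positive for $t>0$.

If ${\rm Re}\,\lambda>0$, take $f=|\ell x|\wedge1$. Then $f(X_t)=0$ under $\alpha$, and $f(X_t)\to1$ under $\beta$.

If ${\rm Re}\,\lambda=0$, then $\ell$ vanishes on $\ker(A-\lambda)$. So $\ell=\ell'(A-\lambda)$ for some row vector $\ell'$. Subtracting a multiple of $\ell$ from $\ell'$, we may assume $\ell'e=0$. Then
$$e^{-\lambda t}\ell'X_t=\int_0^ty_sds+\int_0^te^{-\lambda s}\ell'\Sigma\,dB_s ,$$
and the last term is $o(t^{2/3})$ a.s. Take $f(t,x)=(|\ell'x|-(1+t)^{2/3})^+\wedge1$. Again $f(t,X_t)\to0$ under $\alpha$ and $f(t,X_t)\to1$ under $\beta$, a.s.

In both cases the lower value is $0$ and the upper value is $1$.
\end{proof}

\begin{remark}\label{unstable}\rm
In particular, consider $dX_t=(\lambda X_t+u_t+v_t)dt$ with $U=V=[-1,1]$, $X_0=0$ and $f=|x|\wedge1$. For every $\lambda>0$, the lower value is $0$ and the upper value is $1$ for all four criteria. Here $K=-2\lambda$ and $C_\sigma=0$.
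\end{remark}

The next example shows that the equality $\rho^+=\rho^-$ of \cite{LLLZ} does not survive at $K=C_\sigma^2$. The idea of interlaced lacunary action sets with quadratic losses comes from Vigeral's work on stochastic games \cite{V}; see also Sorin, Vigeral \cite{SV}.

\begin{proposition}\label{osc}
There is a deterministic game in $\R^3$, satisfying {\rm(H1)--(H4)} with $\langle x-y,\Delta b\rangle\le0$ and bounded $f$, and leaving $[0,1]^3$ invariant, such that
$$\rho^+(0)=\overline\Lambda(0)=1,\qquad\rho^-(0)=\underline\Lambda(0)=0 .$$
The value of the game with payoff $J(T,0,\cdot,\cdot)$ has no limit as $T\to\infty$.
\end{proposition}

\begin{proof}
For $j\ge1$ let $a_j=2^{-4^j}$ and $T_j=a_j^{-3/2}$. Put $U=\{0\}\cup\{a_j:j\text{ even}\}$ and $V=\{0\}\cup\{a_j:j\text{ odd}\}$. The dynamics is
$$\dot x=v(1-x)-ux,\qquad\dot y=u^2(1-y),\qquad\dot z=v^2(1-z),$$
and $f$ is a bounded Lipschitz function of the state, equal to $x+2y-2z$ on $[0,1]^3$. The controls are separated, so (H4) holds.

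Given $\varepsilon>0$, choose $j_0\ge2$ with $\sum_{j\ge j_0}a_j^{1/2}\le\varepsilon$. Let $u^*=a_j$ on $[T_{j-1},T_j)$ for even $j\ge j_0$, and $u^*=0$ elsewhere. Then $y_t\le\int_0^\infty(u^*)^2ds\le\varepsilon$.

Fix $v$, and let $t_0\le\infty$ be the first time at which $\int_0^tv^2ds=1$. After $t_0$ we have $z>1/2$, so $f\le2\varepsilon$. Before $t_0$ we have $f\le x+2\varepsilon$. Let $j\ge j_0$ be even and put $I=[T_{j-1},T_j]\cap[0,t_0)$. Every $v\in V$ satisfies $v\le a_{j+1}+v^2/a_{j-1}$. Integrating the equation for $x$ over $I$ gives
$$a_j\int_Ix\,dt\le1+T_ja_{j+1}+a_{j-1}^{-1}\le3a_j^{-1/4}.$$
Hence $A_{T_j}\le2\varepsilon+T_{j-1}/T_j+3a_j^{1/4}$, whatever $v$ is.

The same argument for $1-x$ gives a control $v^*$ with $A_{T_j}\ge1-2\varepsilon-o(1)$ along odd $j$, uniformly in $u$. Finally, $u\equiv0$ ensures $f\le1$, and $v\equiv0$ ensures $f\ge0$. All the assertions follow.
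\end{proof}

\section{Application to pollution accumulation without guaranteed decay}

Consider the pollution model of \cite[Section 5]{LLLZ}, with an added term $r$ for the release of pollutant stored in sediments:
$$dY_t=[u_t-v_tY_t+r(Y_t)]dt+\sigma(Y_t)dB_t .$$
The regulator chooses the consumption rate $u_t\in[0,\gamma]$, and nature chooses the decay rate $v_t\in[v_0,v_1]$. The running cost is $f(y,u)=\mathcal D(y^+)-g(u)$, where the utility $g$ is continuous and the damage $\mathcal D$ is bounded and Lipschitz. For $r=0$, condition \eqref{diss} reads $2v_0>C_\sigma^2$. We only need $v_0\ge0$, so nature may stop the decay altogether.

\begin{theorem}
Let $v_0\ge0$, and let $r:\R\to\R$ and $\sigma:\R\to\R^d$ be Lipschitz.

{\rm(i)} If $r$ is nonincreasing, the game has a value for each of the four criteria.

{\rm(ii)} Suppose that $\sigma$ does not vanish on a compact interval $I$, and that $r$ is nonincreasing on each component of $\R\setminus I$. Then the game has a value for both pathwise criteria.
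\end{theorem}

\begin{proof}
The controls are separated, so (H4) holds. For $n=p=1$, the left side of (H3) is at most $2(x-y)(r(x)-r(y))$.

In case (i) this quantity is nonpositive, so Corollary \ref{cor} and Theorem \ref{expected} apply.

In case (ii), choose $\delta_0$ so that $|\sigma|\ge c>0$ within distance $\delta_0$ of $I$, and let $|x-y|\le\delta_0$. If the segment from $x$ to $y$ misses $I$, the quantity is again nonpositive. Otherwise it is at most $2C_rc^{-2}|\sigma(y)|^2|x-y|^2$, where $C_r$ is the Lipschitz constant of $r$. So (H3) holds and Corollary \ref{cor} applies.
\end{proof}

\end{document}
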